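# Block Greedy Is Round-Optimal: The Exact Pass Trade-off for Monotone Submodular Maximization and Cover in Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The block greedy algorithm of Chen, Chen and Crawford visits the parts of a partition constraint in $\phi$ rounds. If it may exceed the capacities by a factor $\beta$ and spreads this budget evenly over the rounds, it obtains a fraction
$$\rho_\phi(\beta)=1-(1+\beta/\phi)^{-\phi}$$
of the optimum of a monotone submodular function. We prove that no small-memory algorithm does better. For fixed $\phi,\beta,\epsilon$, a randomized algorithm that achieves $\rho_\phi(\beta)+\epsilon$ in $\phi$ passes over $n$ adversarially ordered elements needs $\Omega(n^{1/\phi})$ bits. This holds for explicit coverage functions, a sufficiently large constant cardinality bound, and unlimited time. In particular, the known streaming ratios $1/2,\,5/9,\,37/64,\dots$ are all optimal.

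For integer $\beta$, we attain $\rho_\phi(\beta)-\epsilon$ under every matroid, storing a number of elements that is exponential in the rank but independent of $n$. For partition constraints of fixed rank, $O(n^{1/\phi}\log n)$ stored elements suffice to beat $\rho_\phi(\beta)$, so the exponent $1/\phi$ is also optimal. For submodular cover with bounded optimal budget, the threshold budget factor for reaching a $1-\epsilon$ fraction of the target in small memory is $\phi(\epsilon^{-1/\phi}-1)$.

## 1 Introduction

Data summarization and training-set selection ask for a small, valuable subset of a large ground set $U$ of size $n$. Value is often measured by a function $f:2^U\to\mathbb R_{\ge0}$ that is *monotone* and *submodular*: the marginal gain $\Delta f(S,u)=f(S\cup\{u\})-f(S)$ is nonnegative and does not increase as $S$ grows. All objectives in this paper are of this kind.

Suppose that $U$ is split into parts $U_1,\dots,U_N$. Submodular maximization with a partition constraint (SMP) maximizes $f(S)$ subject to $|S\cap U_j|\le k_j$. The corresponding cover problem (SCP) has a target $\tau$ and proportions $p_j$ summing to one. It minimizes $v$ subject to $f(S)\ge\tau$ and $|S\cap U_j|\le p_jv$. A *bicriteria* algorithm may exceed the capacities by a factor $\beta$.

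Chen, Chen and Crawford [CCC26] approach these problems by running greedy in blocks. In each of $\phi$ rounds, their algorithm visits every part and greedily adds a block of its elements. Suppose that the block for $U_j$ has integer size $\beta k_j/\phi$, and let $S_\ell$ be the solution after round $\ell$. Each element added from $U_j$ in that round gains at least $\max_{o\in OPT\cap U_j}\Delta f(S_\ell,o)$. Therefore
$$f(S_\ell)-f(S_{\ell-1})\ \ge\ \frac\beta\phi\sum_{o\in OPT}\Delta f(S_\ell,o)\ \ge\ \frac\beta\phi\big(f(OPT)-f(S_\ell)\big),\tag{1}$$
which gives $f(S_\phi)\ge\rho_\phi(\beta)f(OPT)$.

Two cases of (1) appear in [CCC26]. The case $\beta=\phi$ gives their bound of $\log_2(1/\epsilon)$ blocks for cover. The case $\beta=1$ gives their ratio $1-(\phi/(\phi+1))^\phi$ for maximization. As $\phi$ grows, $\rho_\phi(\beta)$ tends to the offline value $1-e^{-\beta}$ (see [FK25]).

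Each round is a sweep over the data, and on large inputs sweeps are expensive. Could fewer of them suffice? An algorithm might revoke its choices, keep many candidate solutions, move budget between rounds, or sketch the input. We show that none of this helps unless the memory is polynomial in $n$. Our results are the following.

1. In Section 2.1, we prove that beating $\rho_\phi(\beta)$ by a constant in $\phi$ passes needs $\Omega(n^{1/\phi})$ bits. The bound is unconditional and allows the algorithm to ignore the partition. It also holds for round-robin protocols with any fixed common capacity $k_j=\kappa$. Hence block greedy is optimal among low-communication protocols with the same number of rounds.

2. In Section 2.2, we attain $\rho_\phi(\beta)-\epsilon$ for every matroid, every stream order and every integer $\beta$. The number of stored elements is exponential in the rank but independent of $n$. We also determine the threshold budget factor for SCP, given an upper bound on the optimal budget.

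3. In Section 2.3, we beat $\rho_\phi(\beta)$ for partition constraints of fixed rank by storing $O(n^{1/\phi}\log n)$ elements. The improvement in the ratio does not depend on the rank.

### 1.1 Related Work

Under a cardinality bound $k$, one pass gives $1/2-\epsilon$ [BMKK14]. Feldman, Norouzi-Fard, Svensson and Zenklusen [FNSZ20] proved that $1/2+\epsilon$ needs memory $\Omega(\epsilon n/k^3)$. Norouzi-Fard et al. [NTM+18] obtained $\rho_\phi(1)-\epsilon$ in $\phi$ passes with memory nearly linear in $k$. Liu and Vondrák [LV19] showed that this ratio is tight for algorithms that use $\phi$ thresholds. McGregor and Vu [MV19] showed that constantly many passes with small memory cannot beat $1-1/e$. To our knowledge, $1-1/e$ was the best hardness bound against general algorithms for every $\phi\ge2$.

For set cover and partial set cover, Chakrabarti and Wirth [CW16] determined the multi-pass ratio up to factors polynomial in $\phi$, for memory nearly linear in the number of items to be covered. Our threshold loses no such factor. Our hard instances have $O(\log n)$ items, so they also defeat memory polynomial in the number of items.

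For matroids, $O(\epsilon^{-3})$ passes give $1-1/e-\epsilon$ with nearly linear memory [FLN+22]. Huang, Kakimura, Mauras and Yoshida [HKMY22] obtained essentially $1/2$ in one pass with memory exponential in the rank. See also the recent preprint [Str26] on streaming under matroid and knapsack constraints.

Several of our tools are borrowed.

- The one-level gadget is related to the one-pass constructions of [KPV13, FNSZ20].
- Hiding a hard instance among many copies is standard in round lower bounds, for example [AK18].
- Lemma 2.4 is a small-advantage form of the tree pointer jumping bound of [CCM08], which is also used in [CW16].
- The algorithms combine (1) with branching as in [HKMY22] and sample-and-prune filtering [KMVV13].

The main new ingredient is a stationary gadget that can be nested to any depth without losing a constant factor.

## 2 Algorithms and Theoretical Analyses

We begin with the two models of computation.

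**Definition 2.1.** A *$\phi$-pass algorithm with $s$ bits* reads $U$ in the same adversarial order $\phi$ times. It keeps at most $s$ bits between elements and computes its output from its final state. A *$\phi$-round protocol with $s$ bits* has one party for each part $U_j$. In every round, the parties write fixed-length messages on a shared board in the order $1,\dots,N$. The board has at most $s$ bits in total, and the output is computed from it. In both models, time and shared random bits are free.

In the lower bound, each element arrives with an explicit subset of a universe of *items*, and $f(S)$ counts the covered items. The output only has to name the chosen elements.

Our algorithms know $n$ and the rank. They use value and independence oracles on the stored elements and the current element. We count stored elements, and the same bounds hold for words of bookkeeping. With $O(\log n)$ items, an element takes $O(\log n)$ bits, so the upper and lower bounds are comparable.

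### 2.1 A Lower Bound for Every Number of Passes

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $\phi,\kappa\ge1$ be integers, $\beta>0$ and $\epsilon\in(0,1)$. There is $N=N(\phi,\beta,\epsilon)$ such that, with $k=\kappa N$ and for all large $n$, some distribution over coverage instances with $n$ elements, $N$ consecutive parts and $O_{\phi,\kappa,\beta,\epsilon}(\log n)$ items satisfies the following.*

*(a) Some set with exactly $\kappa$ elements in each part covers all items.*

*(b) Every $\phi$-pass algorithm or $\phi$-round protocol with*
$$s\le \frac{c\,\epsilon^5}{\phi^5(1+\beta)^2}\Big(\frac n\kappa\Big)^{1/\phi}$$
*bits whose output $S$ has at most $\beta k$ elements satisfies*
$$\mathbb E\Big[\big(f(S)/f(U)-\rho_\phi(\beta)\big)^+\Big]\le\epsilon .$$

Here $x^+=\max\{x,0\}$. Part (b) bounds the expected ratio. By Markov's inequality, it also bounds the probability of exceeding $\rho_\phi(\beta)$ by a constant.

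For $\beta=1$, the theorem shows that the algorithm of [NTM+18] is optimal for each fixed $\phi$. This remains true against memory $g(k)\cdot n^{o(1)}$ for an arbitrary function $g$. Moreover, $(1+1/\phi)^{-\phi}-1/e\sim1/(2e\phi)$. So with such memory, ratio $1-1/e-\epsilon$ takes exactly $(1+o(1))/(2e\epsilon)$ passes as $\epsilon\to0$.

**The idea.** Items wait in a pool. At each position of the stream, many random subsets of the pool are offered. A hidden pointer selects one of them. Its items leave the pool, and new items replace them. The selected subsets partition the universe, but each can be recognized only after it has passed.

The waiting time of an item is nearly exponential. If an algorithm takes $b$ wrong subsets per position, it misses the item with probability about $\int_0^\infty e^{-t}e^{-bt}dt=1/(1+b)$. Because the pool is stationary, favoring some positions does not help.

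We now replace each offered subset by a copy of the same construction, to depth $\phi$. Each pass uncovers only one level of pointers. The probability of missing an item becomes $\prod_\ell(1+\beta_\ell)^{-1}$ with $\sum_\ell\beta_\ell\le\beta$, which is at least $1-\rho_\phi(\beta)$.

**Parameters.** Set
$$W=\Big\lceil\frac{50(1+\beta)}\epsilon\Big\rceil,\quad K=\Big\lceil\frac{25\phi W}\epsilon\Big\rceil,\quad L=\Big\lceil\frac{5(1+\beta)}\epsilon\Big\rceil,\quad D=\Big\lfloor\frac1K\Big(\frac n{\kappa L}\Big)^{1/\phi}\Big\rfloor .$$
Let $K'=K-W+1$ and $N=K^\phi$.

**The tree.** A node at depth $\ell\in\{0,\dots,\phi\}$ is a sequence $((a_1,i_1),\dots,(a_\ell,i_\ell))$ in $([K]\times[D])^\ell$. We call $(a_1,\dots,a_\ell)$ its *position*. The children of $v$ are written $v\circ(a,i)$, and the leaves have depth $\phi$.

For each internal node $v$ and each $a\in[K]$, draw a *pointer* $T(v,a)\in[D]$. For each leaf $w$, draw a *slot* $Z(w)\in[L]$. These choices are uniform and independent.

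The root is *special*. A child $v\circ(a,i)$ is special if $v$ is special and $i=T(v,a)$. Thus each position has exactly one special node.

**The items.** There are $M$ items, where $M=O(\log n)$ is fixed in Appendix A.3. Independently of $T$ and $Z$, each item $x$ draws the following, all independently.

- At each internal node $v$, it draws an *entry time* $e_v(x)\in[K']$. This equals $1$ with probability $W/K$ and each other value with probability $1/K$.
- At each node $v\circ(a,i)$, it flips a coin with heads probability $\theta_a=1/\min\{W,K-a+1\}$.
- At each leaf, it draws a uniform label in $[\kappa]$.

Let $V_{\rm root}$ contain all items. Given $V_v$, define for $a=1,\dots,K$ in turn
$$P(v,a)=\{x\in V_v:e_v(x)\le a\}\setminus\bigcup_{a'<a}V_{v\circ(a',T(v,a'))},$$
$$V_{v\circ(a,i)}=\{x\in P(v,a):\text{the coin of $x$ at $v\circ(a,i)$ is heads}\}.$$
The set $P(v,a)$ is the pool. At a leaf $w$, the labels split $V_w$ into *pieces* $V_{w,1},\dots,V_{w,\kappa}$.

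**The elements.** The elements are the triples $(w,h,z)$ with $w$ a leaf, $h\in[\kappa]$ and $z\in[L]$. Such an element covers $V_{w,h}$ if $z=Z(w)$, and covers nothing otherwise.

For $\mathbf a\in[K]^\phi$, the part $U_{\mathbf a}$ consists of the elements whose leaf has position $\mathbf a$. The parts arrive in lexicographic order, each in a fixed internal order. We pad the last part with elements that cover nothing, so that $|U|=n$.

Two lemmas drive the analysis. The first limits what non-special leaves can cover.

**Lemma 2.3.** *Fix $T$ and at most $\beta k$ pairs $(w,h)$ in which $w$ is a non-special leaf. A given item lies in the union of the pieces $V_{w,h}$ with probability at most $\rho_\phi(\beta)+\epsilon/5$.*

The second will hide the slots of the special leaves. For a random variable $z\in[L]$, let $d(z\mid Y)$ be the total variation distance between $(Y,z)$ and $(Y,z')$, where $z'$ is uniform and independent of $Y$.

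**Lemma 2.4.** *For $\ell\le\phi$, let party $\ell$ hold a table $X_\ell:[D]^{\ell-1}\to[D]$. Let party $\phi+1$ hold $X_{\phi+1}:[D]^\phi\to[L]$. All entries are uniform and independent. Put $t_\ell=X_\ell(t_1,\dots,t_{\ell-1})$ and $z=X_{\phi+1}(t_1,\dots,t_\phi)$.*

*Consider a deterministic protocol with $\phi$ rounds, each in the order $\phi+1,\phi,\dots,1$, whose board $\Pi$ consists of fixed-length messages with at most $B$ bits in total. Then*
$$d(z\mid\Pi,t_1,\dots,t_\phi)\le2\phi\sqrt{B/D}.$$

Appendix A proves both lemmas and Theorem 2.2.

### 2.2 A Matching Algorithm for Matroid Constraints

Block greedy needs the parts to arrive one at a time and the block sizes to be integers. We remove both requirements by using fractional blocks and guessing marginal gains.

A *list* $A$ is a sequence of pairs $(u,w)$ with $u\in U$ and weight $w\in(0,1]$. Let $R(A)$ be the set obtained by keeping each entry independently with probability equal to its weight. Define
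$$F(A)=\mathbb E f(R(A)),\qquad m_A(u)=\mathbb E\,\Delta f(R(A),u).$$
Let $k$ be the rank, $b=\beta/\phi$ and $q=\lceil\beta\rceil$. Algorithm 1 uses a grid $\Gamma$ of $O(k/\epsilon)$ thresholds, constructed in Appendix B.1.

> **Algorithm 1: Stream-Block-Greedy (one branch)**
>
> 1. Guess $k'\le k$. Let $A$ be the empty list.
> 2. In each of the $\phi$ passes, for $i=1,\dots,k'$, repeat the following step $q$ times.
>    - Guess $\nu\in\Gamma$ and $r\in[k]$. Set $I\gets\emptyset$.
>    - Scan from the current element onward. Add $u$ to $I$ whenever $m_A(u)\ge\nu$ and $I\cup\{u\}$ is independent. Stop when $|I|=r$.
>    - Append $(u,b/q)$ to $A$, where $u$ is the last element added. It remains the current element.
> 3. Return the best allowed subset of the elements of $A$.

All branches run in parallel. A branch that runs out of stream is discarded, and the best surviving output is returned. "Allowed" refers to condition (i) or (ii) below.

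**Theorem 2.5.** *Let $\phi\ge1$ be an integer, $\beta>0$ and $\epsilon\in(0,1)$. Under a matroid constraint of rank $k$, a deterministic $\phi$-pass algorithm that stores $(2k/\epsilon)^{O(\phi\lceil\beta\rceil k)}$ elements finds $S$ with $f(S)\ge(\rho_\phi(\beta)-\epsilon)f(OPT)$ in either of the following settings.*

*(i) The factor $\beta$ is an integer, and $S$ must be a union of $\beta$ independent sets.*

*(ii) The matroid is a partition matroid, and $S$ must satisfy $|S\cap U_j|\le\lceil\beta k_j\rceil$ for all $j$.*

We do not know whether memory polynomial in $k$ suffices for general matroids. Combining the two theorems gives the threshold for cover.

**Corollary 2.6.** *Fix $\phi$, $\epsilon\in(0,1)$ and $\beta>0$, and put $\beta^*=\phi(\epsilon^{-1/\phi}-1)$. Given an SCP instance and an upper bound $\bar v$ on its optimal budget $v_{OPT}$, consider finding $S$ with*
$$f(S)\ge(1-\epsilon)\tau\qquad\text{and}\qquad|S\cap U_j|\le\lceil\beta p_jv_{OPT}\rceil\ \text{ for all }j.$$

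*If $\beta>\beta^*$, this can be done in $\phi$ passes with a number of stored elements that depends only on $\phi,\epsilon,\beta,\bar v$.*

*If $\beta<\beta^*$, doing it in $\phi$ passes with any fixed positive probability needs $\Omega(n^{1/\phi})$ bits, for some constant $\bar v$.*

Both proofs are in Appendix B. In particular, a budget factor $O(\log(1/\epsilon))$, as in [CCC26], requires $\Omega(\log(1/\epsilon))$ passes in small memory.

### 2.3 The Memory Threshold

The exponent in Theorem 2.2 comes from the size of the tree. The next theorem shows that no other construction can improve it.

**Theorem 2.7.** *Fix $\phi\ge1$, $\beta>0$, $\epsilon\in(0,1)$ and $k$. For SMP of rank $k$, a randomized $\phi$-pass algorithm stores $O_{\phi,\beta,\epsilon,k}(n^{1/\phi}\log n)$ elements and returns $S$ with $|S\cap U_j|\le\lceil\beta k_j\rceil$ for all $j$. With probability at least $1-1/n$,*
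$$f(S)\ge\left(1-\frac1{(1+\beta/\phi)^\phi+\beta^2/(4\phi^2)}-\epsilon\right)f(OPT).$$

For example, with $\phi=2$ and $\beta=1$ the ratio rises from $5/9$ to $21/37-\epsilon$.

For each optimal element, the algorithm samples from a class of candidates that contains it. If the sample has good substitutes for that element, its block can be chosen after the pass in two half-steps, which improves (1). If it does not, the class shrinks by a factor $n^{1/\phi}$. The second outcome cannot occur in every pass. Appendix C gives the algorithm and the proof.

## A Appendix for Section 2.1

We first record two properties of the construction. Both hold for every fixed $T$.

Since $\theta_K=1$, the sets $V_{v\circ(a,T(v,a))}$ for $a\in[K]$ partition $V_v$. Hence the pieces of the special leaves partition the items. This proves Theorem 2.2(a).

Next, condition on $x\in V_v$. We claim that $x\in P(v,a)$ with probability $\min\{W,K-a+1\}/K$. This is true for $a=1$. In passing from $a$ to $a+1$, the pool loses probability mass $1/K$, by the choice of $\theta_a$. It gains mass $1/K$ exactly when $a+1\le K'$, and the claim follows by induction.

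Each child of $v$ therefore contains $x$ with conditional probability $1/K$. For a node $u$ at depth $\ell$ and a leaf $w$ in its subtree, it follows that
$$\Pr[x\in V_{w,h}\mid x\in V_u]=K^{\ell-\phi}/\kappa=K^\ell/k.\tag{2}$$

### A.1 Proof of Lemma 2.3

Call a node a *decoy* if it is not special but its parent is. Each chosen piece lies in the subtree of exactly one decoy. Let $\beta_\ell k$ be the number of chosen pieces whose decoy has depth $\ell$, so that $\sum_{\ell=1}^\phi\beta_\ell\le\beta$.

For a decoy $u$ at depth $\ell$, let $y(u)$ be $K^\ell/k$ times the number of chosen pieces in its subtree. Then
$$\sum_{u\text{ a decoy at depth }\ell}y(u)=\beta_\ell K^\ell.\tag{3}$$

**The path of an item.** Fix an item $x$, and reveal its entry times and coins at special nodes. They determine the special nodes $v_0,\dots,v_\phi$ that contain $x$. Let $(d_1,\dots,d_\phi)$ be the position of $v_\phi$, and put $e_\ell=e_{v_{\ell-1}}(x)$. The pairs $(e_\ell,d_\ell)$ are independent and identically distributed, because each level uses fresh randomness.

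Write $\theta=1/W$, so that $\theta_a=\theta$ for $a\le K'$. For $e\le d\le K'$,
$$\Pr[e_\ell=e,\ d_\ell=d]=\frac1K\cdot\begin{cases}\theta(1-\theta)^{d-e}&e\ge2,\\(1-\theta)^{d-1}&e=1.\end{cases}$$
Let $\mathcal E$ be the event that all $d_\ell\le K'$. Its probability is $\lambda=(K'/K)^\phi$. Condition on $\mathcal E$. By the formula above, the $d_\ell$ are independent and uniform in $[K']$, and we may write
$$e_\ell=\max\{1,\ d_\ell-G_\ell+1\}.$$
Here $\Pr[G_\ell=g]=\theta(1-\theta)^{g-1}$ for $g\ge1$, and the $G_\ell$ are independent of each other and of the $d_\ell$.

**Coverage by decoys.** A decoy can contain $x$ only if it has the form $v_{\ell-1}\circ(a,i)$ with $e_\ell\le a\le d_\ell$. Call these decoys *exposed*.

The chosen pieces in the subtree of an exposed decoy $u$ cover $x$ with probability $\theta q_u$, where $q_u\le\min\{1,y(u)\}$ by (2). Different decoys use disjoint, unrevealed randomness. So, given what was revealed, $x$ is uncovered with probability
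$$\prod_{u\text{ exposed}}(1-\theta q_u)\ge(1-\theta)^Y,\qquad Y=\sum_{u\text{ exposed}}y(u).$$
We used $1-\theta q\ge(1-\theta)^q$ for $q\in[0,1]$.

**Averaging over the path.** A decoy with position $(a_1,\dots,a_\ell)$ is exposed only if $(d_1,\dots,d_{\ell-1})=(a_1,\dots,a_{\ell-1})$ and $a_\ell\le d_\ell<a_\ell+G_\ell$. Given $G=(G_1,\dots,G_\phi)$, this has probability at most $G_\ell/(K')^\ell$. By (3),
$$\mathbb E[Y\mid G]\le\sum_\ell G_\ell\beta_\ell(K/K')^\ell\le\sum_\ell G_\ell\beta_\ell/\lambda.$$
For $t\ge0$, Bernoulli's inequality gives
$$\mathbb E(1-\theta)^{tG_\ell}=\frac{\theta(1-\theta)^t}{1-(1-\theta)^{1+t}}\ge\frac{(1-\theta)^t}{1+t}.$$
We apply Jensen's inequality given $G$, then independence of the $G_\ell$, and then the AM–GM inequality. Removing the conditioning on $\mathcal E$, we obtain
$$\Pr[x\text{ is uncovered}]\ \ge\ \lambda\prod_{\ell=1}^\phi\frac{(1-\theta)^{\beta_\ell/\lambda}}{1+\beta_\ell/\lambda}\ \ge\ \lambda\,(1-\theta)^{\beta/\lambda}\,\psi(\beta/\lambda),\tag{4}$$
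where $\psi(t)=(1+t/\phi)^{-\phi}$.

**The error terms.** Put $\eta=\epsilon/25$. We bound the three factors in (4).

- We have $\lambda\ge1-\phi W/K\ge1-\eta$, and so $1/\lambda\le1+2\eta$.
- We have $(1-\theta)^{\beta/\lambda}\ge e^{-4\beta\theta}\ge1-2\eta$.
- The function $\psi$ is convex and $\beta|\psi'(\beta)|\le1$, so $\psi(\beta/\lambda)\ge\psi(\beta)-2\eta$.

All three factors lie in $[0,1]$. Their product is therefore at least $\psi(\beta)-5\eta=1-\rho_\phi(\beta)-\epsilon/5$. ∎

### A.2 Proof of Lemma 2.4

We use round elimination, by induction on $\phi$. For $\phi=0$, nothing is written and $z$ is uniform.

Let $\phi\ge1$, and let $\Pi'$ consist of the first-round messages of parties $\phi+1,\dots,2$. The pointer $t_1$ is independent of $\Pi'$ and of those parties' tables. For $i\in[D]$, consider the subinstance
$$Y_i=\big(X_2(i),X_3(i,\cdot),\dots,X_{\phi+1}(i,\cdot)\big).$$
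The $Y_i$ are independent, so $\sum_iI(Y_i;\Pi')\le H(\Pi')\le B$. Let $\delta_{\pi,i}$ be the total variation distance between the law of $Y_i$ given $\Pi'=\pi$ and the uniform law. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\delta_{\Pi',t_1}\le\sqrt{B/D}.\tag{5}$$

Fix $\Pi'=\pi$ and $t_1=i$. The event $\Pi'=\pi$ is a product of conditions on the individual tables. Hence $X_2,\dots,X_{\phi+1}$ remain independent.

Define a protocol for a subinstance $Y$ as follows. Each of parties $2,\dots,\phi+1$ privately samples its full table, conditioned on $\pi$ and on its component of $Y_i=Y$. If this condition has probability zero, it uses an arbitrary table. The parties then simulate the remaining $\phi-1$ rounds. The input of party 1 is fixed, so everyone can compute its messages from the board.

Suppose first that $Y$ is uniform. The induction hypothesis applies for each value of the private randomness. By convexity, the distance $d$ for this protocol is at most $2(\phi-1)\sqrt{B/D}$.

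Suppose instead that $Y$ has the law of $Y_i$ given $\pi$. By conditional independence of the tables, the simulation then has exactly the law of the original execution given $(\pi,i)$. Changing the input law moves each of the two distributions that define $d$ by at most $\delta_{\pi,i}$. So, given $(\pi,i)$, the original distance is at most
$$2(\phi-1)\sqrt{B/D}+2\delta_{\pi,i}.$$
Averaging and using (5) completes the induction. ∎

### A.3 Proof of Theorem 2.2

It remains to prove part (b). For large $n$, we have $D\ge(n/\kappa)^{1/\phi}/(2KL)$, and $KL=O(\phi(1+\beta)^2/\epsilon^3)$. For a small enough absolute constant $c$, it follows that $s\le\epsilon^2D/(200\phi^4)$. With $B=\phi(\phi+1)s$, this gives
$$2\phi\sqrt{B/D}\le\epsilon/5.\tag{6}$$

**Each part defines a pointer jumping problem.** Fix $\mathbf a=(a_1,\dots,a_\phi)$. For $\ell\le\phi$, let $X_\ell$ be the table of pointers $T(v,a_\ell)$, where $v$ ranges over the $D^{\ell-1}$ nodes with position $(a_1,\dots,a_{\ell-1})$. Let $X_{\phi+1}$ be the table of slots of the leaves with position $\mathbf a$.

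In the notation of Lemma 2.4, the special leaf of this part is $w=((a_1,t_1),\dots,(a_\phi,t_\phi))$, and its slot is $z$. Fix all other pointers and slots, all randomness of the items, and the random bits of the algorithm.

By construction, the sets in a part $U_{\mathbf a'}$ depend only on its own slots and on pointers $T(v,a)$ such that, for some $\ell$, the node $v$ has position $(a'_1,\dots,a'_{\ell-1})$ and $a<a'_\ell$. Consequently:

- a part before $U_{\mathbf a}$ depends on none of $X_1,\dots,X_{\phi+1}$;
- the part $U_{\mathbf a}$ depends only on $X_{\phi+1}$;
- a later part whose position first differs from $\mathbf a$ in coordinate $\ell$ depends only on $X_\ell$.

In lexicographic order, the stream thus splits into $\phi+1$ consecutive segments, some possibly empty. They are determined by $X_{\phi+1},X_\phi,\dots,X_1$, in that order.

The parties of Lemma 2.4 can simulate a streaming algorithm by writing its state after each segment. They can simulate a round-robin protocol by writing its messages. Either simulation has $\phi$ rounds and at most $B$ bits, and its board determines $S$.

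**Special elements are rarely found.** For $h\in[\kappa]$, let $S_{\mathbf a,h}=\{z'\in[L]:(w,h,z')\in S\}$. This set is a function of the board and $t_1,\dots,t_\phi$. By Lemma 2.4 and (6), after averaging over what we fixed,
$$\Pr[Z(w)\in S_{\mathbf a,h}]\le\mathbb E|S_{\mathbf a,h}|/L+\epsilon/5.$$
Let $H$ count the elements $(w,h,Z(w))\in S$ with $w$ special. Summing over the $k$ pairs $(\mathbf a,h)$ gives
$$\mathbb E[H/k]\le\beta/L+\epsilon/5\le2\epsilon/5.\tag{7}$$

**Few items suffice.** Fix $T$. There are at most $(n+1)^{\beta k}$ families of at most $\beta k$ pairs $(w,h)$, and the items are independent. Take
$$M=\Big\lceil\frac{25}{2\epsilon^2}\big(\beta k\ln(n+1)+\ln(5/\epsilon)\big)\Big\rceil.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/5$, no family covers a fraction of the items that exceeds its expected fraction by more than $\epsilon/5$.

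By (2), each piece has expected fraction $1/k$. On the event above, Lemma 2.3 therefore gives
$$f(S)/M\le\rho_\phi(\beta)+2\epsilon/5+H/k.$$
Outside this event, $f(S)/M\le1$. Since $f(U)=M$, inequality (7) yields
$$\mathbb E\big[(f(S)/f(U)-\rho_\phi(\beta))^+\big]\le2\epsilon/5+2\epsilon/5+\epsilon/5=\epsilon.\qquad∎$$

## B Appendix for Section 2.2

### B.1 Thresholds, Gains and Rounding

The facts in this subsection serve both algorithms. Loops of the matroid are ignored.

**Thresholds.** We find the scale of $f$ without an extra pass, following [BMKK14]. During the first pass, let $\mu$ be the largest value of $\Delta f(\emptyset,u)$ seen so far, including the current element. If $\mu$ stays zero, the empty set is optimal.

For each $\gamma\in2^{\mathbb Z}$, put $\xi=\epsilon\gamma/(4k)$ and $\Gamma=\{0,\xi,2\xi,\dots\}\cap[0,\gamma]$. Run a copy of the algorithm with this grid while $\xi\le\mu\le\gamma$. At most $O(\log(2k/\epsilon))$ copies are alive at a time. In every pass, a copy ignores the prefix of the stream that preceded its start.

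Let $\mu^*$ be the final value of $\mu$. We analyze the copy with $\mu^*\le\gamma<2\mu^*$, which is started and never dropped. Every element that it ignores has $\Delta f(\emptyset,u)<\xi$. Let $O=\{o_1,\dots,o_{k'}\}$ consist of the remaining elements of $OPT$, in stream order. Since $\mu^*\le f(OPT)$,
$$f(O)\ge f(OPT)-k\xi,\qquad 2k\xi\le\epsilon f(OPT).\tag{8}$$

**Gains.** Appending $(u,w)$ to $A$ increases $F(A)$ by exactly $w\,m_A(u)$. No value $m_A(\cdot)$ increases as $A$ grows. For $C\subseteq[k']$, define
$$\Lambda_C(A)=\sum_{i\in C}\big(m_A(o_i)-\xi\big)^+,\qquad g(A)=f(O)-k\xi-F(A).$$
Write $\Lambda=\Lambda_{[k']}$. Monotonicity and submodularity give $f(O)\le F(A)+\sum_im_A(o_i)$, and hence
$$g(A)\le\Lambda(A).\tag{9}$$
A step for index $i$ is *faithful* if its threshold $\nu$ is $m_A(o_i)$ rounded down to $\Gamma$. A faithful step of weight $w$ gains at least $w(m_{A'}(o_i)-\xi)^+$ for every later list $A'$.

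**Rounding.** Pipage rounding [CCPV11] gives the following statement. For $y$ in a matroid polytope, some independent subset of the support of $y$ has value at least the multilinear extension of $f$ at $y$.

Take $y_u=\Pr[u\in R(A)]$, so that the multilinear extension at $y$ is $F(A)$. We have $y_u\le\min\{1,x_u\}$, where $x_u$ is the total weight of $u$ in $A$. Suppose that $x/\beta$ lies in the polytope of the given matroid, whose rank function we denote by $\mathrm{rk}$.

In setting (ii), $y$ lies in the polytope of the partition matroid with capacities $\lceil\beta k_j\rceil$. In setting (i), we have
$$y(X)\le\min_{Y\subseteq X}\big(|X\setminus Y|+\beta\,\mathrm{rk}(Y)\big)$$
for every $X$. The right side is the rank function of the $\beta$-fold matroid union [Sch03]. In both settings, the elements of $A$ contain an allowed set of value at least $F(A)$.

### B.2 Proof of Theorem 2.5

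We exhibit a branch in which all steps are faithful. In each pass, number the $q$ steps for each index $i$ by $1,\dots,q$. We maintain two invariants.

- At a step for index $i$, the current element is not later than $o_i$.
- For each step number, the elements already chosen in this pass by steps with that number, together with the elements of $O$ that those steps have not yet treated, are distinct and form an independent set.

Both hold at the start of a pass. Consider a step for index $i$, and let $J\cup\{o_i\}$, with $o_i\notin J$, be its independent set.

With the faithful threshold, $o_i$ passes the marginal test. If the scan continued through $o_i$, the resulting set $I$ would span $o_i$. Since $J$ does not span $o_i$, some $u\in I$ lies outside the span of $J$. Guess $r$ so that the scan stops at $u$. Then $J\cup\{u\}$ is independent and $u$ is not later than $o_i$, so both invariants persist.

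The final list consists of $\phi q$ independent sets, each with weight $\beta/(\phi q)$. Hence $x/\beta$ lies in the matroid polytope, and rounding applies.

Let $A_\ell$ be the list after pass $\ell$. In each pass, every index receives total weight $b$. By faithfulness and (9),
$$g(A_{\ell-1})-g(A_\ell)\ge b\,\Lambda(A_\ell)\ge b\,g(A_\ell).$$
Thus $g(A_\phi)\le(1+b)^{-\phi}f(O)$. By (8),
$$F(A_\phi)\ge\rho_\phi(\beta)f(O)-k\xi\ge(\rho_\phi(\beta)-\epsilon)f(OPT).$$
Each copy has at most $(k+1)(k|\Gamma|)^{\phi qk}$ branches, and each branch stores at most $\phi qk+k$ elements. The values $m_A(u)$ and the output are computed by enumerating subsets of the stored elements. ∎

### B.3 Proof of Corollary 2.6

The function $\rho_\phi$ is strictly increasing, and $\rho_\phi(\beta^*)=1-\epsilon$.

Let $\beta>\beta^*$. The capacity vectors $(\lfloor p_jv\rfloor)_j$ for $0\le v\le\bar v$ form a chain with at most $\bar v+1$ members. Run Theorem 2.5(ii) on all of them in parallel, with error $\rho_\phi(\beta)-(1-\epsilon)$. The run for $v_{OPT}$ reaches value $(1-\epsilon)\tau$. Return the output for the smallest vector that reaches this value.

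Let $\beta<\beta^*$, and choose $\kappa$ with $\beta'=\beta+1/\kappa<\beta^*$. Use the instances of Theorem 2.2 for $\beta'$ and an error $\epsilon'$. Set $\tau=f(U)$, $p_j=1/N$ and $\bar v=k$. By part (a), $v_{OPT}\le k$.

A valid output has at most $N\lceil\beta\kappa\rceil\le\beta'k$ elements, so we may replace larger outputs by the empty set. By part (b) and Markov's inequality, an algorithm within the memory bound succeeds with probability at most $\epsilon'/(1-\epsilon-\rho_\phi(\beta'))$. This can be made arbitrarily small by the choice of the constant $\epsilon'$. ∎

## C Appendix for Section 2.3

We keep the notation of Appendix B.1 and assume $n\ge2$. In this appendix, "bounded" means bounded by a function of $\phi,\beta,\epsilon,k$.

### C.1 The Algorithm

A *test* is a pair $(A,\nu)$, where $\nu\in\Gamma$ and $A$ is a list of at most $2\phi qk$ entries with weights in $\{b/q,\,b/(2q)\}$. An element $u$ *passes* the test if $m_A(u)\ge\nu$. Put $\sigma=\lceil C_0n^{1/\phi}\ln n\rceil$ for a sufficiently large bounded $C_0\ge2$.

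The algorithm first guesses $k'$ and the part containing each $o_i$. At most $k$ parts contain non-loops, so the number of guesses is bounded.

At the start of a pass, a branch holds a list $A$, a set $J\subseteq[k']$ of *pending* indices, and a class $Q_i$ for each $i\in J$. The class $Q_i$ consists of the elements in the part guessed for $o_i$ that pass all tests recorded for $i$. Initially $A$ is empty, $J=[k']$, and no tests are recorded.

During the pass, the branch uses reservoir sampling to draw a uniform sample of size $\min\{\sigma,|Q_i|\}$ from each $Q_i$. In parallel, it runs the following *trial* on a copy of $A$, for every $C\subseteq J$ and every sequence of threshold guesses.

> **Algorithm 2: Trial($C$)**
>
> 1. During the pass, for each $i\in[k']\setminus C$ in increasing order, repeat $q$ times:
>    - Guess $\nu\in\Gamma$.
>    - From the current element onward, find the first $u$ that lies in the part guessed for $o_i$ and passes $(A,\nu)$.
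>    - Append $(u,b/q)$ to $A$. The element $u$ remains current.
> 2. After the pass, sweep through $C$ twice. In each sweep, for each $i\in C$, repeat $q$ times:
>    - Guess $\nu\in\Gamma$.
>    - Find the first $u$ in the sample of $Q_i$ that passes $(A,\nu)$.
>    - Append $(u,b/(2q))$ to $A$.
>
> If a required element does not exist, the trial is *stuck*.

The branch then splits in all possible ways as follows. It chooses a completed trial, adopts its list, and replaces $J$ by $J\setminus C$. For each index still pending, it records one test that occurred in some trial of this pass.

After $\phi$ passes, the algorithm returns the best allowed subset of any final list. The numbers of branches, trials and recorded tests are bounded, so it stores $O(\sigma)$ elements.

### C.2 Proof of Theorem 2.7

We follow a branch whose initial guesses are correct and maintain this invariant at the start of pass $\ell$:
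$$o_i\in Q_i\quad\text{and}\quad|Q_i|\le n^{1-(\ell-1)/\phi}\qquad\text{for all }i\in J.\tag{10}$$
It holds for $\ell=1$.

**Sampling.** Call the sample of $Q_i$ *good* if, for every test passed by more than $n^{-1/\phi}|Q_i|$ elements of $Q_i$, some sampled element passes it. For a fixed test, this fails with probability at most $\exp(-\sigma n^{-1/\phi})\le n^{-C_0}$.

There are at most $|\Gamma|(2n+1)^{2\phi qk}$ tests. Our branch draws at most $\phi k$ samples, each with fresh randomness. For large $C_0$, all of them are good with probability at least $1-1/n$. Assume that they are.

**Choosing the trial.** For $C\subseteq J$, consider the trial in which all steps are faithful. It cannot get stuck in line 1, because $o_i$ passes its test and the current element is never later than $o_i$.

Start with $C=J$. If the faithful trial gets stuck at $i\in C$, record the failed test for $i$, remove $i$ from $C$, and consider the faithful trial for the smaller set. This process ends at a set $C_\ell$ whose faithful trial is completed. We follow the branch that adopts this trial and the recorded tests.

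For a removed index $i$, the recorded test is passed by $o_i$ and by no sampled element. Since the sample is good, the new class contains $o_i$ and has size at most $n^{-1/\phi}|Q_i|$. This preserves (10).

In the last pass, (10) gives $|Q_i|\le n^{1/\phi}\le\sigma$. Each sample then contains $o_i$, so the faithful trial for $C=J$ is completed. Hence $C_1,\dots,C_\phi$ partition $[k']$.

**The gain in one pass.** Let $A_{\ell-1}$ be the list before pass $\ell$. Let $A'$ be the list after the first sweep, and $A_\ell$ the list after the second. Write $C=C_\ell$ and $\bar C=[k']\setminus C$.

Line 1 gains at least $\frac b2\big(\Lambda_{\bar C}(A')+\Lambda_{\bar C}(A_\ell)\big)$. The two sweeps gain at least $\frac b2\Lambda_C(A')$ and $\frac b2\Lambda_C(A_\ell)$, respectively. By (9),
$$g(A_{\ell-1})-g(A_\ell)\ge\frac b2\big(\Lambda(A')+\Lambda(A_\ell)\big)\ge\frac b2\big(g(A')+g(A_\ell)\big).$$
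The second sweep alone gives $g(A')\ge g(A_\ell)+\frac b2\Lambda_C(A_\ell)$. Therefore
$$g(A_{\ell-1})\ge(1+b)\,g(A_\ell)+\frac{b^2}4\Lambda_{C_\ell}(A_\ell).$$

**Combining the passes.** We iterate this inequality and use $\Lambda_{C_\ell}(A_\ell)\ge\Lambda_{C_\ell}(A_\phi)\ge0$. Since the sets $C_\ell$ partition $[k']$, inequality (9) yields
$$f(O)\ge g(A_0)\ge(1+b)^\phi g(A_\phi)+\frac{b^2}4\Lambda(A_\phi)\ge\Big((1+b)^\phi+\frac{b^2}4\Big)g(A_\phi).$$
Together with (8), this gives
$$F(A_\phi)\ge\Big(1-\frac1{(1+b)^\phi+b^2/4}-\epsilon\Big)f(OPT).$$

In each pass, index $i$ places total weight $b$ in the part of $o_i$. The total weight in $U_j$ is therefore at most $\beta k_j$, and the rounding in Appendix B.1 gives an allowed set of value at least $F(A_\phi)$. ∎
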